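# Minimax Rates for Testing a Binary Predictor in Categorical Panel Data With Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how small an effect of a binary predictor can be detected when only the conditional law of a categorical response is modeled, so that the predictors may react to past responses in an arbitrary way. Let $T$ observations be spread over $n\ge2$ contexts, with $N=T/n\ge2$. The effect is measured in total variation, by comparing the two predictor levels within windows of $L$ consecutive visits to a context. For a fixed response alphabet, the minimax detection radius is of order $N^{-1/2}(n^{-1/6}+\min\{1,L/N\}^{1/3})$. One explicit test attains this radius for all $L$ simultaneously, without stationarity or mixing. The second term is an identification barrier: below it, populations with and without an effect can generate exactly the same law of the data. For $C$ response categories and unrestricted windows, the radius equals that of a single two-sample problem with $N$ observations, up to constants if $N\ge C$ and up to a factor $\log^2T$ otherwise.**

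***Index Terms*—Conditional independence, conditional probability tensor, feedback, Granger causality, minimax testing, panel data, partial likelihood.**

## I. Introduction

Identification of significant predictors is a central task in the analysis of categorical panel data. Conditional tensor factorizations [1], [2] address it with Bayes factors. Xiong, Fu, and Ray [3] extended this approach to external variables of unknown law, so that inference rests on a partial likelihood [4]. Their motivation is limited data, where the number of predictor combinations is comparable to the sample size. Their guarantee, however, is posterior consistency for a tensor of fixed size. This leaves open how much data are needed to establish that a predictor matters, and whether weak evidence from many contexts can be pooled.

For independent identically distributed (IID) data, pooling is very effective. Canonne *et al.* [5] proved that testing conditional independence of two binary variables given an $n$-valued variable, at distance $\epsilon$, has sample complexity of order
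$$\max\{n^{1/2}\epsilon^{-2},\ \min(n^{7/8}\epsilon^{-1},\,n^{6/7}\epsilon^{-8/7})\}.$$
Continuous conditioning variables are treated in [6]. There are also asymptotic tests for ergodic Markov chains [7], tests for more general time series [8], and sequential tests based on betting [9]. These works do not give minimax rates under unrestricted feedback.

Feedback is known to destroy point identification in some short binary-choice panels [10], [11] and to cost logarithmic factors in linear regression [12], [13]. Polynomial costs of adaptivity are known for testing under contamination [14], where an adversary edits the sample. In the present setting, no response is edited or deleted.

The contributions of this paper, all for a binary tested predictor, are as follows.

1) *Sharp sample complexity* (Theorems 5 and 9). For a fixed response alphabet, detecting an effect $\epsilon$ that is visible within windows of length $L$ requires
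$$T\asymp \frac{n^{2/3}}{\epsilon^2}+n\min\Big\{\frac{L^{2/5}}{\epsilon^{6/5}},\frac1{\epsilon^2}\Big\}$$
observations. The optimal test needs neither $L$ nor $\epsilon$.

2) *An exact identification barrier* (Theorem 7). For any predictor schedule of length $m$ with $R$ switches, response-dependent stopping can make unit-specific effects of order $m^{-1/2}R^{-1/3}$ observationally equivalent to no effect. This holds however many units are observed.

3) *Failure of pooling for every response alphabet* (Theorem 11). With unrestricted windows, $n$ contexts with $N$ observations each on average detect no smaller effect than one context does. This holds up to constants if $N\ge C$, and up to a factor $\log^2T$ otherwise.

Section II formulates the problem. Section III constructs the test, and Section IV proves matching lower bounds. Section V treats large response alphabets. Section VI summarizes the results and lists open questions.

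## II. Problem Formulation

This section defines the model and the detection radius, and gives a benchmark without feedback.

### A. Regression Model With Feedback

The data are $\{(x_t,z_t,y_t)\}_{t=1}^T$. Here $y_t$ is a response with $C$ categories, $x_t\in\{-1,+1\}$ is the tested predictor, and $z_t\in\{1,\dots,n\}$ is the *context*. In the model of [3], the records of the units are concatenated, and the context collects the remaining lags, exogenous variables, and spatial variables. A pair $(x,z)$ is called a *cell*.

A process is *admissible* with tensor $P$ if there is a filtration $\{\mathcal F_t\}$ such that $(x_t,z_t)$ is $\mathcal F_{t-1}$-measurable, $y_t$ is $\mathcal F_t$-measurable, and
$$p(y_t=y\mid\mathcal F_{t-1})=P(y\mid x_t,z_t).\tag{1}$$
Nothing else is assumed about the predictors. The null hypothesis $H_0$ is that $P(\cdot\mid+1,z)=P(\cdot\mid-1,z)$ for all $z$.

Throughout, $n\ge2$, $N=T/n\ge2$, and $\alpha\in(0,1/10]$ is fixed. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha$ unless stated otherwise.

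### B. Effect Size and Detection Radius

Let $\delta_z$ be the total variation distance between $P(\cdot\mid+1,z)$ and $P(\cdot\mid-1,z)$. For $L\in\{2,3,\dots,\infty\}$, cut the successive visits to context $z$ into windows of $L$ visits, the last possibly shorter. Define
$$M_z(L)=\sum_{\text{windows}}\min\big(\#\{x_t=+1\},\#\{x_t=-1\}\big),\qquad \Delta_L=\sum_z\delta_zM_z(L).$$

The *detection radius* $\epsilon^*(n,T,L,C)$ is the infimum of those $\epsilon$ for which a possibly randomized test satisfies
$$\begin{aligned}&p(\text{reject})\le\alpha&&\text{for every admissible process in }H_0,\\ &p(\text{accept and }\Delta_L\ge\epsilon T)\le\alpha&&\text{for every admissible process.}\end{aligned}$$

*Remark 1:* The quantity $\Delta_\infty$ is the total variation, accumulated along the observed path, between $P$ and the best tensor that ignores $x$. The quantity $\Delta_L\le\Delta_\infty$ is the part exposed by comparisons within $L$ visits. The window length enters only the power requirement. The level must hold for every design.

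*Proposition 2:* Let $C=2$ and let the predictors be deterministic. Then effects with $\Delta_\infty/T\gtrsim N^{-1}+N^{-1/2}n^{-1/4}$ are detectable. The term $N^{-1}$ is absent if every cell is visited at least twice.

*Proof:* Code the responses as $0,1$. In context $z$, form $m_z=M_z(\infty)$ independent differences $u_{z,i}$ of responses at the two levels. The statistic $\sum_z(m_z+N)^{-1}\sum_{i\ne j}u_{z,i}u_{z,j}$ has mean
$$\mu=\sum_z\frac{m_z(m_z-1)\delta_z^2}{m_z+N}\ge\frac1{2T}\Big(\sum_z(m_z-1)_+\delta_z\Big)^2$$
and variance at most $n+2\mu$. By Chebyshev's inequality, it detects $\mu\gtrsim\sqrt n$. The last sum is at least $\Delta_\infty-n$, and it is at least $\Delta_\infty/2$ if all $m_z\ge2$. □

## III. Construction of the Test

This section develops a test that is valid under arbitrary feedback. The responses take values in $\{0,1\}$ unless stated otherwise. Write $p_{x,z}=P(1\mid x,z)$, $d_z=p_{+1,z}-p_{-1,z}$, and $\xi_t=y_t-p_{x_t,z_t}$.

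### A. Preliminaries

*Lemma 3:* The following statements hold for every admissible process and every $u>0$.

1) If $g_t$ is predictable and $|g_t|\le K$, then $p(|\sum_tg_t\xi_t|>K\sqrt{Tu})\le2e^{-2u}$.
2) Let a predictable rule select at most $v$ observations, and let $S_{x,z}$ be the sum of the selected $\xi_t$ in cell $(x,z)$. Then $p(\sum_{x,z}|S_{x,z}|>\sqrt{v(n+u)})\le e^{-2u}$.
3) For any $C$, number the predictably selected responses consecutively within each cell, and let $f$ be a function of finitely many of them. Let $f_t$ be the mean of $f$ when those not observed by time $t$ are replaced by independent draws from their cells. Then $f_t$ is a martingale.

*Proof:* By Hoeffding's lemma, $\exp(\lambda\sum g_t\xi_t-\lambda^2\sum g_t^2/8)$ is a supermartingale. This gives part 1. It also gives part 2, by a union bound over the $4^n$ assignments of signs to the cells. Part 3 follows from (1). □

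*Lemma 4:* Let $G$ be the sum of $\ell$ independent responses from cell $(+1,z)$ minus the sum of $\ell$ independent responses from cell $(-1,z)$. Let $\phi(G)$ be $G/(3\sqrt\ell)$ clipped to $[-1,1]$. The mean $\rho_z$ and variance $v_z$ of $\operatorname{sign}(d_z)\phi(G)$ satisfy
$$\rho_z\ge\tfrac16\min(1,\delta_z\sqrt\ell),\qquad \delta_z^2\ell\,v_z\le36.$$

*Proof:* By symmetry, assume $d_z\ge0$. The mean of $\phi(G)$ vanishes at $d_z=0$. Its derivative in $p_{+1,z}$ is $\ell\,\mathrm E[\phi(G'+1)-\phi(G')]\ge0$, where $G'$ omits one response of cell $(+1,z)$.

If $d_z\le\ell^{-1/2}$, then $|\mathrm EG'|\le\sqrt\ell$ and $\operatorname{Var}G'\le\ell/2$. Hence $|G'|\le2\sqrt\ell$ with probability at least $1/2$, and the derivative is at least $\sqrt\ell/6$. This proves the first bound.

The second bound is trivial if $\delta_z\sqrt\ell\le6$. Otherwise $v_z\le4p(G<3\sqrt\ell)\le8/(\ell\delta_z^2)$. □

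### B. Testing Algorithm

For an integer $h$, let $a_z=\min(M_z(\infty),h)$. Let $\hat p_{x,z}$ be the mean of the first $h$ responses in the cell, or of all of them if there are fewer. Define
$$A_h=\sum_{z:\,a_z>0}a_z\,|\hat p_{+1,z}-\hat p_{-1,z}|.$$

Algorithm 1 combines $A_h$ with a statistic that uses one earlier block of responses to guess the sign of the effect in the current block. The use of lagged data as instruments for differences goes back to [15].

---

**Algorithm 1** Significance Test Under Feedback

**Input:** The data, $n$, and $\alpha$. Put $u_i=i+\log(10/\alpha)$ and $L_i=2^i\lceil N/\sqrt n\rceil$.

1. Reject if $A_T>\sqrt{T(n+u_0)}$.
2. For each stage $i\ge0$ with $L_i\le N$, perform steps 3–7.
3. Set $\ell=\lceil L_i^{2/3}N^{1/3}\rceil$, $K=200\lceil N/\ell\rceil$, $h=500\ell$, and $w_j=\min\{(j-2)_+,K\}$.
4. Scan the data in time order. Retain a visit to $(x,z)$ unless the retained count of this cell already exceeds that of $(-x,z)$ by $L_i$.
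5. Let block $k$ of context $z$ consist of the retained responses numbered $(k-1)\ell+1,\dots,k\ell$ in each of its two cells. For a complete block, let $\phi_{z,k}$ be its score $\phi(G)$. Put $g_{z,k}=w_{k-2}\phi_{z,k-2}$, with $g_{z,k}=0$ for $k\le4$.
6. Let $q_z$ be the mean retained response in the cell of $z$ with the larger retained count, with ties broken arbitrarily. With $k(t)$ denoting the block of observation $t$, compute
$$V=\sum_{t\text{ retained}}g_{z_t,k(t)}\,x_t\,(y_t-q_{z_t}).$$
7. Reject if $V+7A_h>\tau_i$, where
$$\tau_i=K\sqrt{Tu_i}+\frac{L_i}{\ell}\sqrt{T(n+u_i)}+7\sqrt{2nh(n+u_i)}.$$

**Output:** Accept $H_0$ if no step has rejected it.

---

### C. Level and Power

Define
$$r(L)=N^{-1/2}\big(n^{-1/6}+\min\{1,L/N\}^{1/3}\big).$$

*Theorem 5:* Algorithm 1 has level $\alpha$. There is a constant $B=B(\alpha)$ such that every admissible process with $C=2$ satisfies
$$p\big(\text{accept, and }\Delta_L\ge B\,T\,r(L)\text{ for some }L\big)\le\alpha.$$
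For general $C$, the same holds with $B=B(\alpha,C)$ if the algorithm is applied at level $\alpha/C$ to the indicator of each category.

*Proof:* Fix a stage $i$. Since $2^iN/\sqrt n\le L_i\le N$, one has $L_i\le\ell\le2N$, $L_i\sqrt N\le\ell^{3/2}$, $K\lesssim N/\ell$, and $u_i\lesssim n$. Therefore
$$K\sqrt T\lesssim2^{-i}n\sqrt\ell,\qquad\tau_i\lesssim n\sqrt\ell.\tag{2}$$
Let $m_z\le m_z'$ be the two final retained counts in context $z$. Then $m_z'-m_z\le L_i$.

*Step 1 (level).* Since $L_i\le\ell$, block $k-2$ is complete before block $k$ receives a response. Thus the coefficients $g_{z_t,k(t)}$ are well defined and predictable. Pair the retained responses of the two cells by their numbers. This gives
$$V=\sum_{t\text{ retained}}g_{z_t,k(t)}x_t\xi_t+\sum_zD_z+\sum_zE_z,\qquad D_z=d_z\sum_{j=1}^{m_z}g_{z,\lceil j/\ell\rceil},$$
where $E_z$ comes from the unpaired responses.

There are at most $L_i$ unpaired responses. They lie in the larger cell $(x,z)$ and have coefficients of magnitude at most $m_z'/\ell$. Moreover, $|p_{x,z}-q_z|=|S_{x,z}|/m'_z$, where $S_{x,z}$ sums the retained $\xi_t$. Hence $|E_z|\le(L_i/\ell)|S_{x,z}|$.

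Similarly, $|A_h-\sum_z\delta_za_z|$ is bounded by the sum in part 2 of Lemma 3, with $v=\min(T,2nh)$. By that lemma, with probability at least $1-\alpha/2$,
$$|A_T-\Delta_\infty|\le\sqrt{T(n+u_0)},\qquad\Big|V+7A_h-\sum_z(D_z+7\delta_za_z)\Big|\le\tau_i\tag{3}$$
at all stages. Under $H_0$, all $D_z$ and $\delta_z$ vanish, which proves the level.

*Step 2 (retained observations).* Let $L\le L_i$. Between a discarded visit to $(+1,z)$ and a discarded visit to $(-1,z)$, at least $2L_i$ visits to $z$ are retained. Thus, in each window, all visits of at least one sign are retained, and $M_z(L)\le2m_z+L_i$. If $M_z(L)\ge2L_i$, this gives $M_z(L)\le4m_z$. Otherwise $M_z(L)\le a_z$. In both cases,
$$M_z(L)\le4(m_z+a_z).\tag{4}$$

*Step 3 (drift).* Apply part 3 of Lemma 3 to $f=\operatorname{sign}(d_z)\phi_{z,j}-\rho_z$, and call the terminal value $X_{z,j}$. These martingales start at zero. They are orthogonal, because at most one of them moves at each time.

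The martingale associated with $f^2$ dominates $X_{z,j}^2$ at time $T$, has mean $v_z$, and equals $v_z$ if the block is never started. Hence $\mathrm EX_{z,j}^2\le v_z\,p(\text{block }(z,j)\text{ is started})$. At most $T/\ell$ blocks with $j\ge2$ are started. By Lemma 4,
$$Y=\sum_{z,j}\delta_z\ell\,w_jX_{z,j}\quad\text{satisfies}\quad\mathrm EY^2\le36K^2T.$$
By (2) and Chebyshev's inequality, with probability at least $1-\alpha/2$, one has $|Y|\lesssim n\sqrt\ell$ at all stages.

Fix $z$ and put $J=\lfloor m_z/\ell\rfloor$. The definition of $D_z$ gives
$$D_z\ge\delta_z\ell\Big(\sum_{j\le J}w_j(\rho_z+X_{z,j})-w_{J-1}-w_J\Big).$$
Here $X_{z,j}\le1$ for all $j$, and $X_{z,j}=0$ for $j>J+2$. Also, $w_j\le\min(J,K)$ for $j\le J+2$, and $\sum_{j\le J}w_j\ge\min(J,K)(J/8-1)$. It follows that
$$\sum_zD_z\ge Y+\sum_zf_z,\qquad f_z=\delta_z\ell\min(J,K)\Big(\frac{\rho_zJ}8-5\Big).\tag{5}$$

*Step 4 (a deterministic bound).* It is claimed that
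$$f_z+6\delta_za_z\ge\delta_zm_z-6000\sqrt\ell\,(1+m_z/N).\tag{6}$$
Put $\kappa=\delta_z\sqrt\ell$, and note that $f_z\ge-5\delta_zm_z$. There are three cases.

- If $m_z\le h$, then $a_z\ge m_z$, and (6) follows.
- If $m_z>h$ and $\kappa J<500(1+J/K)$, then $\delta_zm_z\le2\sqrt\ell\,\kappa J\le1000\sqrt\ell(1+m_z/N)$, and (6) follows.
- Otherwise $J$, $\kappa J$, and $\kappa K$ are all at least $500$. Lemma 4 gives $\rho_zJ/8-5\ge\min(1,\kappa)J/96$. Since $\min(J,K)\min(1,\kappa)\ge200$, one obtains $f_z\ge2\delta_z\ell J\ge\delta_zm_z$.

*Step 5 (power).* Suppose that (3) and the bound on $Y$ hold, and that the test accepts. Then (2)–(6) give
$$\Delta_L\lesssim n\sqrt\ell\lesssim nN^{1/6}L_i^{1/3}$$
for every stage $i$ and every $L\le L_i$. If $L\le N/2$, the smallest $L_i\ge L$ belongs to a stage and is at most $2L+N/\sqrt n$. Hence $\Delta_L\lesssim Tr(L)$. If $L>N/2$, then (3) gives $\Delta_L\le\Delta_\infty\lesssim\sqrt{nT}\lesssim Tr(L)$.

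For general $C$, it suffices to note that $\delta_z$ is at most the sum of the effects on the $C$ indicators. □

## IV. Indistinguishable Panels

This section proves that the rate in Theorem 5 cannot be improved. The only feedback that is needed is the decision to end the record of a unit.

### A. Reduction to One Record

A *record model* draws a hidden parameter $\omega$, which fixes the response laws at the two predictor levels. It then generates at most $N$ observations in one context, by a process that is admissible given $\omega$. The model is *null* if the two laws always coincide. The context subscript is dropped from $\delta$ and $M(L)$.

*Lemma 6:* Consider a null record model and an alternative record model. Suppose that the laws of $n-1$ independent records under the two models are within total variation $1/4$. Suppose also that $\delta M(L)\ge\gamma N$ with probability at least $3/4$ under the alternative. Then $\epsilon^*\ge\gamma/4$.

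*Proof:* Generate independent records in contexts $1,\dots,n-1$. Spend the remaining time in context $n$, with a fixed response law that ignores $x$. Given the hidden parameters, this process is admissible.

Under the alternative, Markov's inequality shows that, with probability at least $1/2$, at least half of the records satisfy the stated bound. In that case $\Delta_L\ge\gamma T/4$. A test of level $\alpha$ rejects with probability at most $\alpha+1/4$. Thus it accepts while $\Delta_L\ge\gamma T/4$ with probability at least $1/4-\alpha>\alpha$. The same must hold for some fixed value of the hidden parameters. □

Fix a schedule $x_1,\dots,x_m$. A record model can be specified by a prior $W_0(\omega)$ and nonnegative weights satisfying
$$W_t(\omega,y_{1:t})\le W_{t-1}(\omega,y_{1:t-1})\,P_\omega(y_t\mid x_t).\tag{7}$$
After response $t<m$, the record continues with probability equal to the ratio of the two sides. The probability that the record begins with $y_{1:t}$ is then the sum over $\omega$ of the right side. The probability of reaching full length is at least $\sum_{\omega,y_{1:m}}W_m$.

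### B. Concealing the Sign of the Effect

In the rest of this section, the responses are $\pm1$ and $P_a(y)=e^{ay}/(2\cosh a)$. Given $0<\theta\le1/(200\sqrt m)$, put $b=50m\theta^2\le1$. Let $d_0=0$, and let $d_t$ be $d_{t-1}+\theta x_ty_t$ clipped to $[-b,b]$. Let $\Lambda_t$ be the total absolute amount clipped up to time $t$. For $\sigma=\pm1$,
$$\sigma d_t-\Lambda_t\le\sigma d_{t-1}-\Lambda_{t-1}+\sigma\theta x_ty_t.\tag{8}$$
Also, $(d_{t-1}+\theta x_ty_t)^2-d_t^2\ge2b(\Lambda_t-\Lambda_{t-1})$. Let $\mathrm E_\circ$ denote expectation under independent fair responses. Summing over $t$ gives
$$\mathrm E_\circ\Lambda_m\le\frac{m\theta^2}{2b}=\frac1{100}.\tag{9}$$
Thus a small amount of stopping keeps the log odds of the sign $\sigma$ within $[-2b,2b]$.

### C. Exact Equivalence

*Theorem 7:* Let $x_1,\dots,x_m$ be any schedule with $R\ge1$ sign changes. There are a null and an alternative record model, with binary responses and this schedule, that have the following properties.

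1) Under the alternative, $\delta\ge m^{-1/2}R^{-1/3}/400$ for every value of the hidden parameter.
2) The record reaches full length with probability at least $3/4$.
3) The observed record, including its length, has exactly the same law under both models.

*Proof:* Put $\theta=m^{-1/2}R^{-1/3}/200$ and $H=\lfloor1/(10\theta\sqrt m)\rfloor$. Let $x_{m+1}=x_m$, and let $R_t$ count the sign changes in $x_1,\dots,x_{t+1}$. Let $S_t=y_1+\dots+y_t$, and let $I_t$ indicate the event $\max_{s\le t}\theta|S_s|\le1/H$. Define
$$F_t(i)=(H-|i|-100bR_t)_+\quad(i\in\mathbb Z),\qquad\Gamma_t=\frac{I_t\,e^{-\Lambda_t}}{2H^2(2\cosh H\theta)^t}.$$
The function $F_t$ is a tent that is lowered at each switch of the predictor.

*The alternative.* The hidden parameter is $(i,\sigma)$, with $|i|<H$ and $\sigma=\pm1$. The response law at level $x$ is $P_{(i+\sigma x)\theta}$. Since $H\theta\le1/10$, one has $\delta\ge\theta/2$, which is property 1. Set
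$$W_t(i,\sigma)=\Gamma_t\,F_t(i)\exp(i\theta S_t+\sigma d_t).$$
This is a prior at $t=0$, because $\sum_iF_0(i)=H^2$. By (8) and $|i+\sigma x|\le H$, condition (7) holds. It holds even if $F_t$ is replaced by $F_{t-1}$ on its left side.

*The null.* The hidden parameter is an integer $j$, and the response law is $P_{j\theta}$ at both levels. Set
$$W^0_t(j)=\sum_{\sigma}W_t(j-\sigma x_{t+1},\sigma).$$
This is the weight that the alternative gives to the next response having law $P_{j\theta}$. Therefore the right sides of (7), summed over the hidden parameters, agree in the two models. Property 3 follows once (7) is verified for $W^0$.

Fix $t$ and $j$, and assume $I_t=1$, since otherwise there is nothing to prove. Put $s=\theta S_t$ and
$$G(F,x)=F(j-1)e^{xd_t-s}+F(j+1)e^{s-xd_t}.$$
Then $W_t^0(j)=\Gamma_te^{js}G(F_t,x_{t+1})$. The stronger form of (7) for the alternative gives
$$W^0_{t-1}(j)P_{j\theta}(y_t)\ge\Gamma_te^{js}G(F_{t-1},x_t).$$
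It remains to prove
$$G(F_t,x_{t+1})\le G(F_{t-1},x_t).\tag{10}$$

Without a switch, (10) is an equality. At a switch, write $F_\pm=F_{t-1}(j\pm1)$. Then $|F_+-F_-|\le2$, $F_\pm\le H$, and $|s|\le1/H$. Hence
$$\begin{aligned}|G(F_{t-1},x)-G(F_{t-1},-x)|&=2|\sinh d_t|\,|F_-e^{-s}-F_+e^s|\\&\le2\sinh(b)\,\big(2\cosh1+2H\sinh(1/H)\big)\le13b.\end{aligned}$$
If $\max F_\pm\ge100b$, lowering the tent decreases $G$ by at least $100be^{-2}\ge13b$. Otherwise $G(F_t,\cdot)=0$. This proves (10).

*The length.* The choice of $\theta$ gives $100bR\le H/20$. Thus $\sum_iF_m(i)\ge0.9H^2$. Kolmogorov's inequality gives $\mathrm E_\circ(1-I_m)\le m\theta^2H^2\le1/100$. Since $F_m$ is even, (9) yields
$$\sum_{i,\sigma,y_{1:m}}W_m\ge0.9\,(\cosh H\theta)^{-m}\,\mathrm E_\circ[I_me^{-\Lambda_m}]\ge0.9\,e^{-1/200}\,(0.98)>\tfrac34.$$
This is property 2. □

*Remark 8:* Every statistic, including a Bayes factor for any prior, has the same distribution in the two populations of Theorem 7, for any number of units. The equivalence also occurs in balanced panels. Instead of ending a record, one may switch a second binary predictor to a state in which the response is white noise, as in the numerical example of [3].

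### D. Minimax Radius

*Theorem 9:* For all $n\ge2$, $T\ge2n$, $C\ge2$, and $2\le L\le\infty$,
$$c\,r(L)\le\epsilon^*(n,T,L,C)\le B(\alpha,C)\,r(L),$$
where $c>0$ is an absolute constant.

*Proof:* The upper bound is Theorem 5. For the lower bound, only two response categories are used.

Let $m=\lfloor N\rfloor$ and $L'=\min(L,m)$. Let the schedule alternate in runs of length $\lfloor L'/2\rfloor$. Then $1\le R\le3m/L'$. A full record has at least $m/(2L')$ windows of length $L'$, and each contains at least $L'/3$ visits of each sign. Hence $M(L)\ge m/6$. Theorem 7 and Lemma 6 give
$$\epsilon^*\gtrsim N^{-1/2}\min\{1,L/N\}^{1/3}.$$

For the other term, keep the schedule and take $\theta=m^{-1/2}n^{-1/6}/200$. The alternative has a hidden sign $\sigma$, response laws $P_{\sigma x\theta}$, and weights
$$W_t(\sigma)=\tfrac12e^{\sigma d_t-\Lambda_t}(2\cosh\theta)^{-t}.$$
Condition (7) follows from (8), and $\delta=\tanh\theta\ge\theta/2$. By (9), full length has probability at least $0.99e^{-m\theta^2/2}>3/4$.

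The null has fair responses. It continues with the same conditional probability, given the observed past, as the alternative mixture. Given that past and continuation, the mean of $y_t$ under the alternative is $x_t\tanh\theta\tanh d_{t-1}$, which has magnitude at most $\theta b$. By the chain rule, the Kullback–Leibler divergence for $n-1$ records is at most
$$nm\theta^2b^2=2500/200^6.$$
Pinsker's inequality and Lemma 6 give $\epsilon^*\gtrsim N^{-1/2}n^{-1/6}$. □

## V. Large Response Alphabets

This section determines the dependence on $C$ when $L=\infty$. Define
$$s(m)=C^{1/4}m^{-1/2}+C^{1/2}m^{-3/4}.$$
The following result on one pair of IID samples is used.

*Theorem 10 [16]:* There is an absolute constant $B_0\ge1$ with the following property. If $B_0s(m)\le\eta\le1$, then $m$ IID samples from each of two laws on $C$ categories suffice to distinguish equality from total variation at least $\eta$, with both error probabilities at most $1/3$.

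It is also proved in [16] that this order is optimal. The next theorem shows that, under feedback, many contexts do essentially no better than one.

*Theorem 11:* Let $n\ge2$, $T\ge2n$, $C\ge2$, and $\epsilon^*=\epsilon^*(n,T,\infty,C)$. With constants depending only on $\alpha$,
$$\epsilon^*\asymp s(N)\quad\text{if }N\ge C,$$
$$\frac{\min\{1,s(N)\}}{\log^2T}\lesssim\epsilon^*\lesssim\min\{1,s(N)\}\quad\text{if }N<C.$$

*Proof: Step 1 (upper bound).* The bound $\epsilon^*\le1$ is trivial. Consider first $m$ IID samples from each of two laws at distance $\delta$. For each integer $k\ge1$ with $\eta_k=2B_0ks(m)\le1$, form $k$ groups of $\lfloor m/k\rfloor$ samples. Since $s(\lfloor m/k\rfloor)\le2ks(m)$, Theorem 10 and a majority vote give a test at distance $\eta_k$ with error at most $e^{-k/18}$.

Let $\hat\delta_m$ be the largest $\eta_k$ whose test rejects, or zero if none does. Put $Z_m=\hat\delta_m$ if $\delta=0$, and $Z_m=(\delta-\hat\delta_m)_+$ otherwise. Then
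$$\mathrm EZ_m^4\lesssim s(m)^4.$$
For $\delta=0$, this follows by summing over $k$. For $\delta>0$, one has $Z_m\le\eta_1$ unless the test with $k=\lfloor\delta/\eta_1\rfloor$ fails, in which case $Z_m\le(k+1)\eta_1$.

Append fresh independent responses to every cell after time $T$. By part 3 of Lemma 3, the response sequences of the cells are then independent and IID. Thus $\hat\delta_{z,m}$ and $Z_{z,m}$ are defined for all $m$ and obey this moment bound.

Let $m_z$ be the largest power of two not exceeding $M_z(\infty)$, omitting contexts with $M_z(\infty)=0$. Then
$$\sum_zm_zZ_{z,m_z}\le Ts(N)+\sum_z\sum_{m=1,2,4,\dots}m\,\big(Z_{z,m}-s(N)\big)_+.$$
The expected summand is $\lesssim ms(m)$ for $m\le N$. For $m>N$, it is $\lesssim ms(m)^4/s(N)^3\le N^2s(N)/m$. Both series are geometric, so the left side has mean $\lesssim Ts(N)$.

The statistic $\sum_zm_z\hat\delta_{z,m_z}$ equals that left side under $H_0$. In general, it is at least $\Delta_\infty/2$ minus that left side. Markov's inequality gives $\epsilon^*\lesssim s(N)$.

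*Step 2 (a selection scheme).* If $C$ or $N$ is bounded by an absolute constant, the lower bound follows from Theorem 9. Assume that both are large. Put $\nu=N/(20C)$ and $\eta=\nu\theta$, where $\theta\le1$ is chosen below.

Category $j$ receives rates $(\lambda_j^+,\lambda_j^-)$. One category has both rates equal to $N/20$, and the other pairs are IID. The response laws at the two levels are the normalized rate vectors. Under the null, $\lambda_j^+=\lambda_j^-$. The law of $\lambda_j^+$ is the same in both models.

The record has two phases. In the first, $x=+1$, and the categories arrive as Poisson processes with rates $\lambda_j^+$ for one unit of time. If the record continues, the second phase does the same with $x=-1$ and rates $\lambda_j^-$. The record is truncated at $\lfloor N\rfloor$ entries, which cannot increase total variation.

After the first phase, each category is given a summary $\zeta_j$ that includes its count. Let $f_0$ and $f_1$ be the densities of the vector of summaries under the null and the alternative. In model $i$, the record continues with probability $\min(f_0,f_1)/f_i$.

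The continued records then have the same sub-probability law of summaries in both models. By subtraction, the stopped records have the same law of observations. If the $\chi^2$-divergence between the two laws of one summary is at most a small constant times $1/C$, the record continues with probability at least $0.9$.

In both alternatives below, the differences $\lambda_j^+-\lambda_j^-$ are centered, are bounded by $\eta$, and have mean absolute value at least $\eta/2$. For large $C$ and $N$, Chebyshev's inequality shows that the following hold together with probability at least $0.9$:

- $\sum_j|\lambda_j^+-\lambda_j^-|-|\sum_j(\lambda_j^+-\lambda_j^-)|\ge C\eta/4$;
- both total rates lie in $[N/20,N/4]$;
- each phase, if it is run, has between $N/40$ and $N/2$ entries.

The first two statements imply $\delta\ge\theta/40$. By Lemma 6, $\epsilon^*\gtrsim\theta$ follows once two facts are checked. These are the $\chi^2$ bound, and that the second phases are within total variation $1/(4n)$ given the summaries.

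*Step 3 ($N\ge C$).* Take $\theta=c_0C^{1/4}N^{-1/2}$ with a small absolute constant $c_0$. Let $U_j$ be uniform on the circle, and let $\sigma_j$ be a fair sign. Both models use $\lambda_j^-=\nu(2+\cos U_j)$. The alternative uses $\lambda_j^+=\nu(2+\cos(U_j+\sigma_j\theta))$.

The summary consists of the count and $U_j$, so the second phases agree exactly. Given $U_j$, let $D$ and $D'$ be independent copies of $\lambda_j^+-\lambda_j^-$. Then $|D|\le\nu\theta$, $|\mathrm ED|\le\nu\theta^2$, and $\nu\theta^2\le1$. The Poisson likelihood ratio gives
$$\chi^2=\mathrm E\exp(DD'/\lambda_j^-)-1\le\nu\theta^4+\nu^2\theta^4\le c_0^4/C.$$
This proves the lower bound for $N\ge C$.

*Step 4 ($N<C$).* This step combines the selection scheme with the heavy and light categories of [17], [18] and with polynomial moment matching, as in [19].

By leaving categories unused, assume $C\le\lceil N^{3/2}\rceil$. Put $k=\lceil2\log_2T\rceil+9$. If $N<k^4$, Theorem 9 already gives $\epsilon^*\gtrsim k^{-2}$. Otherwise take
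$$\theta=c_0C^{1/2}N^{-3/4}k^{-2},$$
so that $\eta\le k^{-2}$.

With probability $\nu$, a category is *heavy*, and $\lambda^+=\lambda^-$ is uniform on $[0,1]$. Otherwise it is *light*, and $\lambda^+$ is uniform on $\{0,\eta\}$. A light category has $\lambda^-=\lambda^+$ under the null and $\lambda^-=\eta-\lambda^+$ under the alternative.

Let $\pi_\lambda(a)$ be the Poisson probability of the count $a$, and let $\iota_\lambda$ be the unit mass at $\lambda$. Consider the joint law of the first count $a$ and the rate $\lambda^-$. Its heavy part has density $\nu\pi_\lambda(a)$ in both models. The null light part minus the alternative light part is
$$\beta_a(\iota_\eta-\iota_0),\qquad\beta_a=\tfrac12(1-\nu)\big(\pi_\eta(a)-\pi_0(a)\big).$$
One has $\sum_a|\beta_a|\le\eta$. For $\lambda$ in the interval $I=[k^{-2},1]$, one also has $|\beta_a|/\pi_\lambda(a)\lesssim\eta k^2$.

Let $e_0,\dots,e_k$ be the orthonormal Legendre polynomials on $I$. They are $O(\sqrt k)$ on $I$. By the extremal property of Chebyshev polynomials, they are $O(\sqrt k)$ on $[0,1]$. By Markov's polynomial inequality, their derivatives there are $O(k^{5/2})$; see [20] for these classical bounds. Define
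$$g=\mathbf 1_I\sum_{i=0}^k\big(e_i(\eta)-e_i(0)\big)e_i.$$
Then $\|g\|_\infty\lesssim\eta k^4$ and $\|g\|_2^2\lesssim\eta^2k^6$. Moreover,
$$\int fg=f(\eta)-f(0)\quad\text{for every polynomial $f$ of degree at most }k.\tag{11}$$

Put $Q_a=\beta_ag$, with positive and negative parts $Q_a^+$ and $Q_a^-$. The preceding bounds give
$$\frac{|Q_a(\lambda)|}{\nu\pi_\lambda(a)}\lesssim\nu\theta^2k^6\lesssim c_0^2,\qquad\sum_a\int\frac{Q_a(\lambda)^2}{\nu\pi_\lambda(a)}\,d\lambda\lesssim\nu^3\theta^4k^8\lesssim\frac{c_0^4}C.\tag{12}$$
For small $c_0$, the first ratio is at most $1/2$.

Mark every light category. Mark a heavy category with probability $Q_a^-(\lambda)/(\nu\pi_\lambda(a))$ under the null, and with probability $Q_a^+(\lambda)/(\nu\pi_\lambda(a))$ under the alternative. The summary is $(a,*)$ for a marked category and $(a,\lambda)$ for an unmarked one.

By (11), for each $a$, the marked measures of the two models have the same mass and the same first $k$ moments. The unmarked densities are $\nu\pi_\lambda(a)-Q_a^\mp(\lambda)$. Hence (12) gives the required $\chi^2$ bound.

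Given the summaries, the second-phase counts are independent, and the unmarked ones have identical laws in the two models. Expanding $e^{-\lambda}$ in a power series shows that two Poisson mixtures on $[0,1]$ with $k$ matching moments are within total variation
$$\sum_{i>k}2^i/i!\le e^42^{-k}.$$
Since $nC\le2T^2$, the second phases are within $e^4C2^{-k}\le1/(4n)$. This proves the lower bound for $N<C$. □

## VI. Conclusion and Future Work

Under a partial likelihood, the ability to pool evidence about a binary predictor depends on how often that predictor changes within a context. For a fixed response alphabet, the detection radius is of order
$$N^{-1/2}\max\{n^{-1/2},\min(1,L/N)\}^{1/3}.$$
At a fixed $N$ and for $L\le N$, additional contexts therefore help only until $n$ is of order $(N/L)^2$. Beyond that point, the limit is exact observational equivalence, which no choice of prior or statistic can overcome.

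The constants in Algorithm 1 were chosen for ease of proof, and no numerical performance is claimed. The following topics are suggested for future research.

1) Determination of the exact logarithmic factor in Theorem 11 when $N<C$.
2) Joint dependence of the radius on $L$, $C$, and the number of levels of the tested predictor.
3) Detection radii under feedback for tensors that have a low-rank factorization.
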